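# Minimax Rates and a Computational Gap in $L_p$ Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a function in Gaussian white noise under $L_r$ loss, when its Fourier coefficients satisfy a weighted $\ell_p$ condition. The case $p=1$ contains Barron's class. We find the minimax exponent for all $p\ge1$ and $2\le r<\infty$. It does not depend on $p$, and an optimal recovery algorithm attains it. We also find the best exponent of optimal recovery when the noise constraint must be a linear or semidefinite program of polynomial size. For every $p<2$ there is an interval of values of $r$ on which this exponent is strictly smaller, already in dimension one. The lower bound is unconditional. It is matched by an explicit estimator which thresholds first in frequency and then in space. For $p=1$ the restricted exponent in $L_r$ equals the minimax exponent in $L_{2r}$. The difficult functions have a random linear code as their spectrum.

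**Mathematics Subject Classifications:** 62G05, 62C20, 41A46, 90C22

**Key Words:** Barron class, computational gap, minimax risk, modulus of continuity, optimal recovery, semidefinite lift.

**Short title:** A Computational Gap in Sobolev Classes

## 1 Introduction

A statistical problem becomes a problem of optimal recovery when the random noise is replaced by an unknown element of a fixed convex set. We call this set the noise set. A simple noise set has led to a minimax or nearly minimax estimator in each of the following situations.

1. **Linear functionals.** One linear statistic is enough over any convex class, see Donoho and Liu (1991) and Donoho (1994).

2. **Sobolev and Besov classes with $L_r$ loss.** Nemirovski (1985) bounds local averages of the noise, and Donoho, Johnstone, Kerkyacharian and Picard (1995) bound its wavelet coefficients. Related work includes Grasmair, Li and Munk (2018) and DeVore et al. (2025).

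3. **More general convex classes.** The polyhedral estimates of Juditsky and Nemirovski (2020) bound finitely many linear forms of the noise. They are nearly minimax and efficiently computable when the class and the dual ball of the loss are spectratopes.

We show that this pattern fails for the $L_p$ Sobolev classes of Klemelä (preprint), which are defined by a moment condition on the Fourier transform. Klemelä studied estimation at a point. He noted a contrast for $p=1$: the pointwise rate suffers from the curse of dimensionality, while the $L_2$ rate does not. The $L_2$ theory goes back to Barron (1993, 1994); see Yang and Barron (1999), and Ma and Yang (2026) for minimax rates up to logarithms. For the intermediate losses $L_r$, $2<r<\infty$, we know of no determination of the rate when $p<2$. The difficulty is that the class is described in frequency, while the loss is sensitive to concentration in space.

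We answer two questions about these losses. The first concerns the minimax rate. Up to logarithms it is the rate of the ordinary Sobolev class $p=2$. In particular, a function in Barron's class can be estimated as fast in $L_4$ as in $L_2$, in every dimension.

The second concerns noise sets which have a linear or semidefinite description of polynomial size. Here a third exponent appears between the familiar regular and sparse exponents. We prove that it is exactly the best one for such sets.

Computational gaps are well known in high dimensional problems with a planted combinatorial structure, see Berthet and Rigollet (2013), Chandrasekaran and Jordan (2013) and Ma and Wu (2015). Neykov (2025) gives evidence of a gap for a convex body built from such a problem. In our case the gap occurs for a standard smoothness class of functions of one variable, observed directly, with a standard loss.

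Section 2 contains the setting, the theorems and their consequences for Barron's class. Section 3 contains the proofs, with credit for the methods where they are used. Section 4 describes what remains open.

## 2 Results

### 2.1 The setting

**The model.** A real function $f$ on $\mathbf T^d=\mathbf R^d/\mathbf Z^d$ is observed through
$$dY(x)=f(x)\,dx+\epsilon\,dW(x),$$
where $dW$ is Gaussian white noise. We write $\widehat f(k)=\int f(x)e^{-2\pi i k\cdot x}dx$.

**Smoothness condition.** The periodic version of Klemelä's class, with radius one, is
$$\mathcal F=\Big\{f:\ \sum_{k\in\mathbf Z^d}(1\vee|k|)^{p(\beta+d/2)-d}\,|\widehat f(k)|^p\le1\Big\}.$$
Throughout, $1\le p<\infty$, $\beta>d/2$ and $2\le r<\infty$. We put
$$b=\beta/d>1/2,\qquad \lambda=\epsilon\sqrt{\log(1/\epsilon)},$$
and $t'$ denotes the exponent conjugate to $t$. The noise level $\epsilon$ is small, and the positive constants $c,C$ do not depend on it. The minimax risk among all estimators is
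$$R_\epsilon=\inf_T\sup_{f\in\mathcal F}E_f\|T-f\|_r .$$

**Noise sets and the modulus of continuity.** Let $H$ be any finite dimensional subspace of $L_2(\mathbf T^d)$, with orthogonal projection $P_H$. The data give $Y_H=P_Hf+\epsilon Z$, where $Z$ is standard Gaussian in $H$. A *noise set* is a compact, convex, symmetric set $K\subset H$ with $P(Z\in K)\ge1/2$. Its modulus of continuity is
$$\omega_K(\epsilon)=\sup\{\|f\|_r:\ f\in\mathcal F,\ P_Hf\in\epsilon K\}.$$
Within a factor two, this is the error of optimal recovery when the noise is an arbitrary element of $\epsilon K$ (Micchelli and Rivlin 1977).

Let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $T_K$ minimize $\|Y_H-P_Hg\|_K$ over $g\in\mathcal F$. We check in Section 3.1 that
$$R_\epsilon\le\sup_{f\in\mathcal F}E_f\|T_K-f\|_r\le8\,\omega_K(\epsilon).\tag{1}$$

**Size of a noise set.** We say that $K$ has *size at most* $Q$ if it is a linear image of an affine section of the cone of positive semidefinite $Q\times Q$ matrices. A symmetric polytope with $Q$ facets is an example. There is no restriction on the coefficients of the description, or on the time needed to find them.

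**The exponents.** Define
$$\kappa_{\rm reg}=\frac b{b+1/2},\qquad \kappa_{\rm sp}=\frac{b-1/2+1/r}{b},\qquad \kappa_{\rm code}=\frac{b-1/(2p)+1/(2r)}{b+1/2-1/(2p)},$$
and
$$\kappa=\min\{\kappa_{\rm reg},\kappa_{\rm sp}\},\qquad \kappa^*=\min\{\kappa,\kappa_{\rm code}\}.$$
Direct calculation shows that $\kappa=\kappa_{\rm reg}$ exactly when $r\le2+4b$, and that
$$\kappa^*<\kappa\iff p(2b+1)<r<2+2bp'.\tag{2}$$
The interval in (2) is nonempty exactly when $p<2$.

### 2.2 The minimax rate

**Theorem 1** *If $r<2+4b$, then*
$$c\,\epsilon^{\kappa}\le R_\epsilon\le C\epsilon^{\kappa}.$$
*If $r\ge2+4b$, then*
$$c\,\lambda^{\kappa}\le R_\epsilon\le C\lambda^{\kappa}(\log(1/\epsilon))^{s},$$
*where $s=1/r$ for $r>2+4b$ and $s=1+1/r$ for $r=2+4b$. In each case there is a noise set $K$ for which $\omega_K(\epsilon)$ satisfies the upper bound.*

Section 3.2 contains the proof.

**Remark 1.** The noise set in the proof tests the residual against the level sets of sparse trigonometric polynomials. The number of such tests is far more than polynomial in $1/\epsilon$.

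### 2.3 An estimator computable in polynomial time

**Frequency blocks.** Let $\Lambda_0=\{k:|k|_\infty\le1\}$ and $\Lambda_j=\{k:2^{j-1}<|k|_\infty\le2^j\}$ for $j\ge1$. Put $N_j=|\Lambda_j|\asymp2^{jd}$. Let $H_j$ be the space of real trigonometric polynomials with spectrum in $\Lambda_j$. A subscript $j$ on a function denotes its projection on $H_j$, so that $Y_j=f_j+\epsilon Z_j$. Fix $a\ge1/(b-1/2)$, and let $J$ be the largest integer with $2^{Jd}\le\epsilon^{-a}$.

**The estimator.** Let $S_t(w)=w(1-t/|w|)_+$ denote soft thresholding, and put $\theta=8\sqrt{a+1}\,\lambda$. Define
$$\tilde f_j(x)=\sum_{k\in\Lambda_j}S_\theta\big(\widehat Y_j(k)\big)e^{2\pi ik\cdot x},\qquad
T_j(x)=\tilde f_j(x)+S_{\theta\sqrt{N_j}}\big(Y_j(x)-\tilde f_j(x)\big),$$
and $T^*=\sum_{j\le J}T_j$. Computing a value of $T^*$ from the observed coefficients takes $O(\epsilon^{-a})$ operations. The estimator uses neither $p$ nor $r$, and it needs only a lower bound for $\beta$.

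**Theorem 2** *We have*
$$\sup_{f\in\mathcal F}E_f\|T^*-f\|_r\le C\lambda^{\kappa^*}\log(1/\epsilon).$$
*There is a noise set $K_0$, a polytope with $O(\epsilon^{-a})$ facets, such that $\omega_{K_0}(\epsilon)$ satisfies the same bound and $T^*=0$ whenever $Y_H\in2\epsilon K_0$.*

Section 3.3 contains the proof.

### 2.4 The limit of linear and semidefinite programming

**Theorem 3** *For every $\delta>0$ there are $c_\delta,\epsilon_\delta>0$ with the following property. If $\epsilon<\epsilon_\delta$ and $K$ is any noise set of size at most $\exp\{c_\delta\log^2(1/\epsilon)\}$, then*
$$\omega_K(\epsilon)\ge\epsilon^{\kappa^*+\delta}.$$
*Moreover, every estimator $T$ which vanishes when $Y_H\in2\epsilon K$ satisfies*
$$\sup_{f\in\mathcal F}E_f\|T-f\|_r\ge\tfrac12\epsilon^{\kappa^*+\delta}.$$

Section 3.4 contains the proof. The three theorems combine as follows. If $Q_\epsilon\ge\epsilon^{-a-1}$ and $\log Q_\epsilon=o(\log^2(1/\epsilon))$, then
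$$\inf_K\omega_K(\epsilon)=\epsilon^{\kappa+o(1)},\qquad\qquad \inf_{K\text{ of size}\,\le Q_\epsilon}\omega_K(\epsilon)=\epsilon^{\kappa^*+o(1)}.$$
In the zone (2) these differ by a power of $\epsilon$.

**Remark 2.** The second assertion of Theorem 3 applies to the minimizer of any norm of $g$ under the constraint $Y_H-P_Hg\in2\epsilon K$. It also applies to least squares with the penalty $2\epsilon\sup_{z\in K}\langle z,g\rangle$ added to $\frac12\|Y_H-g\|_2^2$. It thus covers, with the usual tuning above the noise level, thresholding in any frame of polynomial size, multiscale constraints, and $\ell_1$, total variation and nuclear norm penalties of polynomial size. The factor 2 can be replaced by any number greater than one, at the cost of a constant.

### 2.5 Other algorithms

For arbitrary algorithms we have a reduction from a testing problem. Fix $0<\delta<1$, put $\eta=\delta/4$, and fix a prime $q\ge2^{1/\eta}$. Let $n$ be a multiple of $2d$, and let $N=q^n$. Consider the random linear code
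$$V=\{(v,Mv):v\in\mathbf F_q^{n/2}\}\subset\mathbf F_q^n,\tag{3}$$
where $M$ is a uniformly distributed square matrix over $\mathbf F_q$.

We observe $y=(y_v)_{v\in\mathbf F_q^n}$. Under $P_0$ it is standard Gaussian. Under $P_1$ it is a standard Gaussian vector plus $N^{-\eta}1_V$. Search over all $q^{n^2/4}$ codes gives a consistent test, because $\eta<1/4$.

**Theorem 4** *(i) Suppose that estimators $T$ have maximal risk at most $\epsilon^{\kappa_{\rm code}+\delta}$ over $\mathcal F$ for all small $\epsilon$. Then $P_0$ and $P_1$ are consistently distinguished by one evaluation of $\|T\|_r$, on data simulated from $y$ with $1/\epsilon$ polynomial in $N$.*

*(ii) Every polynomial $\Phi$ of degree at most $\delta n$ satisfies*
$$|E_1\Phi(y)-E_0\Phi(y)|\le5N^{-\eta/2}\,({\rm Var}_0\,\Phi(y))^{1/2}.$$

Section 3.5 contains the proof.

**Remark 3.** A Fourier transform in the last $n/2$ coordinates turns the signal into a second order Reed–Muller codeword of amplitude $N^{-1/4-\eta}$. For comparison, the efficient decoders of Dumer (2004) for binary second order codes work down to about $N^{-1/4}$. We conjecture that no consistent test runs in time polynomial in $N$. Theorems 1–3 do not use this conjecture.

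### 2.6 Barron's class and the curse of dimensionality

For $p=1$ we have $\kappa_{\rm code}(r)=\kappa_{\rm sp}(2r)$. Hence
$$\kappa^*(r)=\kappa(2r),$$
so the restriction on size costs as much as doubling the exponent of the loss.

Barron's condition $\sum(1\vee|k|)|\widehat f(k)|\le1$ corresponds to $p=1$ and $\beta=1+d/2$. The $L_2$ rate then holds for all $r<4+4/d$. With noise sets of polynomial size its exponent is kept only for $r\le2+2/d$.

For $d=1$ and $r=6$ the two exponents are $\kappa=3/4$ and $\kappa^*=13/18$. For $r=4$ and any $d$ they are
$$\kappa=\frac{d+2}{2d+2},\qquad\kappa^*=\frac{d+8}{4d+8}.$$

As $d\to\infty$, we have $\kappa\to\min\{1/2,2/r\}$ and $\kappa^*\to1/r$. Thus both exponents stay bounded away from zero for every finite $r$, unlike the pointwise exponent. For $r\ge4$ and large $d$, however, the restricted methods need nearly the square of the minimax sample size $\epsilon^{-2}$ to reach a given accuracy.

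## 3 Proofs

### 3.1 Preliminaries

Hölder's inequality gives, for $f\in\mathcal F$,
$$\|\widehat f_j\|_{\ell_t}\le CN_j^{1/t-1/2-b},\qquad1\le t\le p.\tag{4}$$
The case $t=1$ shows that $\mathcal F$ is compact in the uniform norm and that
$$\sum_{j>J}\|f_j\|_\infty\le C\epsilon.\tag{5}$$

Let $K^\circ$ be the polar of a noise set $K$. For $0\neq u\in K^\circ$ we have $1/2\le P(|\langle u,Z\rangle|\le1)\le1/\|u\|_2$. Therefore
$$\|u\|_2\le2,\qquad u\in K^\circ.\tag{6}$$
So $\|\cdot\|_K$ is 2-Lipschitz. The variable $\|Z\|_K$ has median at most 1 and variance at most 4, which gives $E\|Z\|_K\le3$.

The function $g=(T_K-f)/2$ lies in $\mathcal F$, and $\|P_Hg\|_K\le\epsilon\|Z\|_K$. Hence $\|g\|_r\le\max\{1,\|Z\|_K\}\,\omega_K(\epsilon)$. This proves (1).

### 3.2 Proof of Theorem 1

The main step is a weak type $L_4$ bound on one block. We use Maurey's sampling argument (Pisier 1981) to describe level sets, in the spirit of the margin bounds of Schapire, Freund, Bartlett and Lee (1998). For a subset of $\mathbf T^d$, $|\cdot|$ denotes its measure.

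**Lemma 5** *Let $r>4$, $N=N_j$, $0<m\le N$ and $\ell=\log(eN/m)$. There is a norm $\|\cdot\|_*$ on $H_j$ with $E\|Z_j\|_*\le1$ such that every $g\in H_j$ with $\|\widehat g\|_{\ell_1}\le m$ and $\|g\|_*\le1$ satisfies*
$$\|g\|_r^r\le C_r\,m^2\ell^2\min\{m,\sqrt{N\ell}\}^{r-4}.$$

*Proof.* **The norm.** Let $\mathcal D$ consist of the functions $\pm\cos(2\pi k\cdot x)$ and $\pm\sin(2\pi k\cdot x)$, $k\in\Lambda_j$. For each integer $\nu\ge m^2/N$ put
$$\mathcal A_\nu=\Big\{\frac{2m}\nu\sum_{i=1}^\nu\phi_i:\ \phi_i\in\mathcal D\Big\},\qquad s_\nu=4m\sqrt{\ell/\nu}.$$
Counting multisets gives
$$\log\#\mathcal A_\nu\le\nu\log\big(e(1+4N/\nu)\big)\le\nu\log(5eN^2/m^2)\le3\nu\ell .$$
For $h\in\mathcal A_\nu$ let $\psi_{\nu,h}={\rm sign}(h)1\{|h|>2s_\nu\}$. Omitting the zero functions, define
$$\|z\|_{\rm I}=\sup_{\nu\ge m^2/N}\ \max_{h\in\mathcal A_\nu}\frac{|\langle z,\psi_{\nu,h}\rangle|}{\sqrt{\nu\ell}\,\|\psi_{\nu,h}\|_2}.$$
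We have $P(\|Z_j\|_{\rm I}>t)\le\sum_{\nu\ge1}2e^{(3-t^2/2)\nu\ell}$, and so $E\|Z_j\|_{\rm I}\le C$.

Next let $\|\cdot\|_{\rm II}$ be the norm with unit ball $\{\Psi\le1\}$, where
$$\Psi(z)=m^{-2}N^{2-r/2}\int\big(|z|-2\sqrt{N\ell}\big)_+^r .$$
By convexity $\|z\|_{\rm II}\le1+\Psi(z)$. Each $Z_j(x)$ is $N(0,N)$, so
$$E\big(|Z_j(x)|-2\sqrt{N\ell}\big)_+^r\le C_rN^{r/2}e^{-2\ell}\le C_r\,m^2N^{r/2-2}.$$
Thus $E\|Z_j\|_{\rm II}\le C_r$. We take $\|\cdot\|_*=C_0^{-1}\max\{\|\cdot\|_{\rm I},\|\cdot\|_{\rm II}\}$ with $C_0\ge1$ large enough. After dividing $g$ by $C_0$, we may assume that $\|g\|_{\rm I}\le1$ and $\Psi(g)\le1$.

**The level sets.** Fix $\nu\ge m^2/N$ and write $s=s_\nu$. The function $g$ lies in $2m\,{\rm conv}\,\mathcal D$. Independent sampling therefore gives a random $h\in\mathcal A_\nu$ with mean $g$. By Hoeffding's inequality,
$$P(|h(x)-g(x)|>t)\le2e^{-\nu t^2/(8m^2)}=2e^{-2\ell t^2/s^2}.$$
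Put $w=(|h-g|-s)_+$. Then
$$E\|w\|_2^2\le\int_0^\infty4t\,e^{-2\ell(s+t)^2/s^2}dt\le s^2e^{-2\ell}.$$
Fix an $h$ with $\|w\|_2\le se^{-\ell}$, and let $S=\{|h|>2s\}$. On $S$ we have $g\,{\rm sign}(h)\ge s-w$. Consequently
$$s|S|-\|w\|_2|S|^{1/2}\le\langle g,\psi_{\nu,h}\rangle\le\sqrt{\nu\ell}\,|S|^{1/2},$$
and so $|S|^{1/2}\le\nu/(4m)+e^{-\ell}$.

Outside $S$ we have $|g|\le3s+w$. Since $e^{-\ell}=m/(eN)\le\nu/(em)$, we obtain
$$|\{|g|>4s_\nu\}|\le|S|+e^{-2\ell}\le\nu^2/m^2.$$
Let $t_0=\min\{m,4\sqrt{N\ell}\}$. For $0<t\le t_0$ the integer $\nu=\lceil256m^2\ell/t^2\rceil$ lies between $m^2/N$ and $512m^2\ell/t^2$, and $4s_\nu\le t$. Hence
$$|\{|g|>t\}|\le Cm^2\ell^2t^{-4},\qquad0<t\le t_0.$$

Integration gives $\int\min\{|g|,t_0\}^r\le C_rm^2\ell^2t_0^{r-4}$. If $t_0=m$ we are done, because $|g|\le m$. Otherwise $|g|\le2(|g|-2\sqrt{N\ell})$ on $\{|g|>t_0\}$. As $\Psi(g)\le1$, this set contributes at most $2^rm^2N^{r/2-2}$, which is within the claimed bound. □

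**Upper bound.** The $L_r$ norm increases with $r$, and $2+4b>4$. We may therefore assume $r>4$.

By (4), $\|\widehat f_j\|_{\ell_1}\le\epsilon m_j$, where $m_j=C_1N_j^{1/2-b}/\epsilon$ and $C_1\ge1$. If $m_j\le N_j$, let $\|\cdot\|_{(j)}$ be the norm of Lemma 5 with $m=m_j$, and put
$$\ell_j=\log(eN_j/m_j),\qquad\alpha_j=C\epsilon\Big[m_j^2\ell_j^2\min\{m_j,\sqrt{N_j\ell_j}\}^{r-4}\Big]^{1/r}.$$
If $m_j>N_j$, let $\|z\|_{(j)}=\|z\|_r/E\|Z_j\|_r$ and $\alpha_j=C\epsilon\sqrt{N_j}$. In both cases, by scaling,
$$\|f_j\|_r\le\alpha_j\big(1+\|f_j\|_{(j)}/\epsilon\big),\qquad f\in\mathcal F.$$

In $H=H_0\oplus\dots\oplus H_J$ define
$$K=\Big\{z:\ \sum_{j\le J}\alpha_j\|z_j\|_{(j)}\le2\sum_{j\le J}\alpha_j\Big\}.$$
This is a noise set by Markov's inequality. With (5) we get $\omega_K(\epsilon)\le3\sum_{j\le J}\alpha_j+C\epsilon$.

It remains to sum the $\alpha_j$. Put $M_0=\epsilon^{-1/(b+1/2)}$, so that $m_j/N_j=C_1(M_0/N_j)^{b+1/2}$. The blocks with $m_j>N_j$ contribute at most $C\epsilon\sqrt{M_0}=C\epsilon^{\kappa_{\rm reg}}$. For the other blocks, $N_j\ge M_0$, $\ell_j\le C\log(eN_j/M_0)$, and
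$$\alpha_j\le C\min\Big\{\epsilon^{1-2/r}N_j^{1/2-(2b+1)/r}\ell_j^{1/2},\ \ \epsilon^{2/r}N_j^{(1/2-b)(1-2/r)}\ell_j^{2/r}\Big\}.\tag{7}$$

If $r<2+4b$, the first bound contains a negative power of $N_j$. Its sum is at most $C\epsilon\sqrt{M_0}$.

If $r\ge2+4b$, we use $\ell_j\le C\log(1/\epsilon)$. At $N_j=\lambda^{-1/b}$ both bounds in (7) are then of order $\lambda^{\kappa_{\rm sp}}(\log(1/\epsilon))^{1/r}$. We apply the first bound below this point and the second above it. The terms decrease geometrically in both directions, except that for $r=2+4b$ the first bound is constant over $O(\log(1/\epsilon))$ blocks. Together with (1) this proves the upper bounds.

**Lower bound.** We use the standard lemmas of Assouad and Fano, see Tsybakov (2009, Chapter 2).

Take $N_j\asymp M_0$, and let $(\phi_i)$ be the real trigonometric orthonormal basis of $H_j$. For small $c$, all functions $c\epsilon\sum_i\pm\phi_i$ belong to $\mathcal F$. Assouad's lemma and $\|\cdot\|_r\ge\|\cdot\|_2$ give $R_\epsilon\ge c\epsilon\sqrt{M_0}=c\epsilon^{\kappa_{\rm reg}}$.

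Next take $N=(2L+1)^d\asymp\lambda^{-1/b}$. For the $N$ points $y\in(2L+1)^{-1}\mathbf Z^d/\mathbf Z^d$ put
$$f_y(x)=c\lambda N^{-1/2}\sum_{|k|_\infty\le L}e^{2\pi ik\cdot(x-y)}.$$
For small $c$ these functions belong to $\mathcal F$. They are orthogonal, and their pairwise Kullback divergences equal $c^2\log(1/\epsilon)$, a small multiple of $\log N$.

For $y\ne y'$ we have $(f_y-f_{y'})(y)=c\lambda N^{1/2}$. By Nikol'skii's inequality, $\|f_y-f_{y'}\|_r$ is at least of order $\lambda N^{1/2-1/r}\asymp\lambda^{\kappa_{\rm sp}}$. Fano's lemma gives $R_\epsilon\ge c\lambda^{\kappa_{\rm sp}}$. □

### 3.3 Proof of Theorem 2

We use only (4). If $p>2$, then (4) holds for $t\le2$, and $\kappa^*$ is the same as for $p=2$. So we assume $p\le2$.

**The polytope.** By Bernstein's inequality there is a grid $\mathcal X_j$ of at most $CN_j$ points such that $\|g\|_\infty\le2\max_{\mathcal X_j}|g|$ for all $g\in H_j$. Let $K_0\subset H_0\oplus\dots\oplus H_J$ be defined by
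$$|{\rm Re}\,\widehat z(k)|,\quad|{\rm Im}\,\widehat z(k)|,\quad N_j^{-1/2}|z_j(x)|\ \le\ \frac\theta{4\epsilon},\qquad k\in\Lambda_j,\ x\in\mathcal X_j,\ j\le J.$$
There are $O(\epsilon^{-a})$ constraints, and $Z$ violates each with probability at most $2\epsilon^{2a+2}$. Hence $P(Z\notin K_0)\le C\epsilon^{a+2}$.

For $z\in2K_0$ we have $\epsilon|\widehat z(k)|\le\theta$ and $\epsilon\|z_j\|_\infty\le\theta\sqrt{N_j}$. In particular $T^*=0$ when $Y_H\in2\epsilon K_0$.

**The error on one block.** Suppose that $Z\in K_0$, and write $N=N_j$. The number $S_\theta(\widehat Y_j(k))$ is the projection of $0$ on a disc of radius $\theta$ which contains $\widehat f(k)$. The number $T_j(x)$ is the projection of $\tilde f_j(x)$ on an interval of radius $\theta\sqrt N$ which contains $f_j(x)$. With $e_j=\tilde f_j-f_j$, it follows that
$$|\widehat e_j(k)|\le\min\{|\widehat f(k)|,2\theta\},\qquad|T_j-f_j|\le\min\{|e_j|,2\theta\sqrt N\}.\tag{8}$$

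Put $m(N)=\lambda^{-p}N^{1-p(b+1/2)}$. By (4), $\sum_{k\in\Lambda_j}|\widehat f(k)|^p\le C\lambda^pm(N)$. For $2\le t\le\min\{r,p'\}$ we have $t'\ge p$. The Hausdorff–Young inequality then gives $\|e_j\|_t\le C\lambda\, m(N)^{1/t'}$, and (8) gives
$$\|T_j-f_j\|_r\le C\lambda\,m(N)^{(t-1)/r}N^{(r-t)/(2r)}.\tag{9}$$

Consider the three scales
$$M_{\rm reg}=\lambda^{-1/(b+1/2)}\ \le\ M_{\rm code}=\lambda^{-1/(b+1/2-1/(2p))}\ \le\ M_{\rm sp}=\lambda^{-1/b}.$$
At these points $m(N)$ equals $N$, $N^{1/2}$ and $N^{1-p/2}$, respectively. Also
$$\lambda M_{\rm reg}^{1/2}=\lambda^{\kappa_{\rm reg}},\qquad\lambda M_{\rm code}^{1/2-1/(2r)}=\lambda^{\kappa_{\rm code}},\qquad\lambda M_{\rm sp}^{1/2-1/r}=\lambda^{\kappa_{\rm sp}}.$$
The right side of (9) is a power of $N$, so its maximum over an interval is at an endpoint. At $N=M_{\rm code}$ it equals $C\lambda^{\kappa_{\rm code}}$ for every $t$. There are five cases.

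1. If $N\le M_{\rm reg}$, then (8) bounds the error by $C\lambda^{\kappa_{\rm reg}}$.
2. If $M_{\rm reg}\le N\le M_{\rm code}$, take $t=2$. The endpoint values are $C\lambda^{\kappa_{\rm reg}}$ and $C\lambda^{\kappa_{\rm code}}$.
3. If $N\ge M_{\rm code}$ and $r\le p'$, take $t=r$. The bound decreases in $N$.
4. If $M_{\rm code}\le N\le M_{\rm sp}$ and $r>p'$, take $t=p'$. The endpoint values are $C\lambda^{\kappa_{\rm code}}$ and $C\lambda^{\kappa_{\rm sp}}$.
5. If $N\ge M_{\rm sp}$ and $r>p'$, then (8), Hausdorff–Young and (4) bound the error by $\|\widehat f_j\|_{\ell_{r'}}\le CN^{1/2-1/r-b}\le C\lambda^{\kappa_{\rm sp}}$.

**Conclusion.** Summing over the blocks and using (5), we get
$$\|T^*-f\|_r\le C\lambda^{\kappa^*}\log(1/\epsilon)$$
for every $f\in\mathcal F$ and every value $Z\in K_0$. If $P_Hf\in\epsilon K_0$, we may take $Z=-P_Hf/\epsilon$. Then $T^*=0$, which gives the bound for $\omega_{K_0}(\epsilon)$.

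Finally, we always have $|T_j-Y_j|\le\theta\sqrt{N_j}$, and so $E_f\|T^*-f\|_r^2\le C\epsilon^{-a}$. By the Cauchy–Schwarz inequality, the event $Z\notin K_0$ contributes at most $C\epsilon$ to the risk. □

### 3.4 Proof of Theorem 3

We first construct a large family of nearly orthogonal functions which are concentrated in both space and frequency. We then show that a noise set of small size cannot exclude all of them.

#### 3.4.1 Functions whose spectrum is a code

The classical function concentrated in both domains is the Dirac comb (Donoho and Stark 1989). There are only polynomially many combs, so all of them can be tested. Linear subspaces over a finite field are much more numerous. Błasiok et al. (2019) used this fact for subsampled Hadamard matrices. We transfer subspaces to the integers through their digits.

We may assume $\delta<1$. Let $\eta,q,n,N$ and $V$ be as in Section 2.5, and identify $\mathbf F_q$ with $\{0,\dots,q-1\}$. Split $v\in\mathbf F_q^n$ into $d$ strings of $n/d$ digits, read each string as an integer in base $q$, and add $(1,0,\dots,0)$. Call the result $k(v)\in\mathbf Z^d$.

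The map $k$ is injective and is the restriction of an affine map on $\mathbf Z^n$. Also $|k(v)|_\infty\le N^{1/d}$. The first coordinate of $k(v)$ is positive, so the functions $\phi_v(x)=\sqrt2\cos(2\pi k(v)\cdot x)$ are orthonormal. Define
$$g_V=\sum_{v\in V}\phi_v .$$

**Lemma 6** *For every code $V$ in (3),*
$$\|g_V\|_r\ge2^{-(n+1)/2}N^{1/2-1/(2r)}.\tag{10}$$
*If $V'$ is an independent copy of $V$, then for every integer $j\ge1$,*
$$E\langle g_V,g_{V'}\rangle^j\le12\,q^{j^2/4}.\tag{11}$$

*Proof.* Put $m=\#V=\sqrt N$ and $F(x)=\sum_{v\in V}e^{2\pi ik(v)\cdot x}$. The sum in $\mathbf Z^n$ of two elements of $V$ is determined by its residue modulo $q$, which lies in $V$, and by the set of coordinates in which it is at least $q$. Hence $k(v)+k(v')$ takes at most $2^nm$ values.

The Fourier coefficients of $F^2$ are supported on these values and sum to $m^2$. The Cauchy–Schwarz inequality gives $\int|F|^4\ge2^{-n}m^3$. Every product of powers of $F$ and $\bar F$ has a nonnegative integral. Therefore
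$$\int g_V^4=\frac14\int(F+\bar F)^4\ge2^{-n}m^3.$$

Let $\mu$ be the probability measure $g_V^2\,dx/m$, and put $w=|g_V|/(\sqrt2\,m)\le1$. Then $\int w^2d\mu\ge2^{-n-1}$. By Jensen's inequality,
$$\|g_V\|_r^r\ge m^{r-1}\int w^{r-2}d\mu\ge m^{r-1}\int w^rd\mu\ge m^{r-1}2^{-(n+1)r/2}.$$
This is (10).

Next, $\langle g_V,g_{V'}\rangle=\#(V\cap V')=q^{\dim\ker(M-M')}$, and $M-M'$ is uniformly distributed. There are at most $4q^{i(n/2-i)}$ subspaces of dimension $i$ in $\mathbf F_q^{n/2}$. Each lies in the kernel with probability $q^{-in/2}$. So the kernel has dimension at least $i$ with probability at most $4q^{-i^2}$. It follows that
$$E\langle g_V,g_{V'}\rangle^j\le4\sum_{i\ge0}q^{ij-i^2}=4q^{j^2/4}\sum_{i\ge0}q^{-(i-j/2)^2}\le12q^{j^2/4}.\qquad\square$$

Put $X_V=N^{-\eta}g_V$. Since $q^{j/4}\le N^\eta$ for $j\le\delta n$, (11) gives
$$E\langle X_V,X_{V'}\rangle^j\le12N^{-\eta j},\qquad1\le j\le\delta n.\tag{12}$$

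The function $g_V$ has $2\sqrt N$ nonzero coefficients, each equal to $2^{-1/2}$. Hence, for a suitable constant $0<c_0\le1$, we have $\epsilon X_V\in\mathcal F$ whenever
$$\epsilon\le c_0N^{-(b+1/2-1/(2p))}.\tag{13}$$
Given $\epsilon$, choose the largest multiple $n$ of $2d$ for which (13) holds. Then $N\asymp\epsilon^{-1/(b+1/2-1/(2p))}$, with constants depending on $q$, and $N\le\epsilon^{-2}$. The choice of $q$ gives $2^n\le N^\eta$. By (10),
$$\|\epsilon X_V\|_r\ge c\,\epsilon^{\kappa_{\rm code}}N^{-3\eta/2}\ge c\,\epsilon^{\kappa_{\rm code}+3\delta/4}.\tag{14}$$

#### 3.4.2 Noise sets of small size

The next proposition belongs to the line of work of Lee, Raghavendra and Steurer (2015) on semidefinite lifts. For recent exponential bounds in that line see Kothari and Lin (2026) and OpenAI (2026). The truncated likelihood ratio in the proof is the pseudo-calibration of Barak et al. (2019), and its connection with low degree tests was put forward by Hopkins et al. (2017). We claim no priority for the general principle. We prove in full the Gaussian version which we need.

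**Proposition 7** *Let $K\subset H$ be a noise set of size at most $Q$. Let $X$ be a random vector in $H$ with finitely many values, and let $X'$ be an independent copy. Suppose that, for an even integer $D\ge2$ and some $0<\tau\le2^{-18}$,*
$$E\langle X,X'\rangle^D\le\tau^D,\qquad Q\le(32\tau)^{-D/4}.$$
*Then $P(X\in K)>0$.*

We begin with a lemma. Fix orthonormal coordinates in $H$. For a word $w=(w_1,\dots,w_i)$ in the coordinate indices, write $|w|=i$, $\partial_w=\partial_{z_{w_1}}\cdots\partial_{z_{w_i}}$ and $\xi_w=\xi_{w_1}\cdots\xi_{w_i}$. The empty word is allowed.

For a symmetric matrix $G$, let $\rho(G)$ be its Frobenius distance from the positive semidefinite cone. Thus $\rho(G)^2$ is the sum of the squares of the negative eigenvalues.

**Lemma 8** *Let $U(t,z)$ be a polynomial with values in the symmetric matrices, of degree at most $D$ in $z$, such that $(\partial_t+\frac12\Delta_z)U=0$. Let $G(t,z)$ be the block matrix $[\partial_w\partial_{w'}U(t,z)]$, indexed by the words of length at most $D$. Then*
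$$E\,\rho(U(1,Z))^2\le e^2\rho(G(0,0))^2.$$

*Proof.* The matrices $G$ and $\partial_kG$ are symmetric. The $(w,w')$ block of $\partial_kG$ is the $(w,w'k)$ block of $G$ when $|w'|<D$, and it is zero when $|w'|=D$. Each nonempty word has exactly one representation $w'k$. Let $\Pi$ be the coordinate projection on the nonempty words. Then
$$\sum_k(\partial_kG)^2=G\,\Pi\,G\preceq G^2.\tag{15}$$

For $\gamma>0$, let $\varphi$ be the $C^2$ function which vanishes on $[0,\infty)$ and has $\varphi''(x)=2\min\{1,|x|/\gamma\}$ for $x<0$. As $\gamma\downarrow0$, ${\rm tr}\,\varphi(G)$ increases to $\rho(G)^2$.

By the Daleckii–Krein formula (Bhatia 1997, Theorem V.3.3), the map $G\mapsto{\rm tr}\,\varphi(G)$ is $C^2$. In an eigenbasis of $G$, with eigenvalues $\mu_i$, its second derivative in a symmetric direction $S$ is
$$\sum_{i,l}\frac{\varphi'(\mu_i)-\varphi'(\mu_l)}{\mu_i-\mu_l}\,S_{il}^2,$$
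where the quotient means $\varphi''(\mu_i)$ if $\mu_i=\mu_l$. The quotients lie in $[0,2]$, and they vanish when both eigenvalues are nonnegative. So the sum is at most $4\,{\rm tr}(P_-S^2)$, where $P_-$ projects on the negative eigenspace of $G$. By (15), the sum of these second derivatives over the directions $S=\partial_kG$ is at most $4\,{\rm tr}(P_-G^2)=4\rho(G)^2$.

Let $Z_t$ be a Brownian motion in $H$, and put $G_t=G(t,Z_t)$. The heat equation gives $dG_t=\sum_k\partial_kG\,dZ_{t,k}$. All the terms have polynomial growth, so Itô's formula yields
$$E\,{\rm tr}\,\varphi(G_t)\le\rho(G_0)^2+2\int_0^tE\rho(G_s)^2\,ds.$$
Letting $\gamma\downarrow0$ and applying Gronwall's inequality, we get $E\rho(G_1)^2\le e^2\rho(G_0)^2$. Finally $U$ is a principal submatrix of $G$, so $\rho(U)\le\rho(G)$. □

*Proof of Proposition 7.* Suppose that $X\notin K$ almost surely, and put $\xi=2X$. By separation and scaling there is $u=u(X)\in K^\circ$ with $\langle u,\xi\rangle=2$. We write $E_X$ for expectation over $X$ alone. Primes refer to an independent copy.

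**Factorization.** We use the theorem of Gouveia, Parrilo and Thomas (2013). If a convex body $K$ with $0$ in its interior has size at most $Q$, then there are positive semidefinite $Q\times Q$ matrices $A_u$ and $B_z$ such that
$$1-\langle u,z\rangle={\rm tr}(A_uB_z),\qquad u\in K^\circ,\ z\in K.\tag{16}$$
They state this for extreme points, and it extends by taking convex combinations.

Put $A=A_{u(X)}$ and $\bar A=E_XA$. Replace $A$ by $\bar A^{-1/2}A\bar A^{-1/2}$ and $B_z$ by $\bar A^{1/2}B_z\bar A^{1/2}$, with the inverse taken on the range of $\bar A$. This preserves (16) for $u=u(X)$. Now
$$E_X{\rm tr}A\le Q,\qquad{\rm tr}B_z=E_X(1-\langle u,z\rangle)\le2.$$

The event ${\rm tr}A\le2Q$ has probability at least $1/2$. From now on we condition the law of $X$ on it. Put $\sigma=16\tau\le2^{-14}$. By Hölder's inequality,
$$E|\langle\xi,\xi'\rangle|^j\le4(4\tau)^j\le\sigma^j\quad(1\le j\le D),\qquad0\le{\rm tr}(AA')\le4Q^2.\tag{17}$$

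**The truncated likelihood ratio.** Let $h_j(\xi;t,z)$ be the part of $\exp(\langle\xi,z\rangle-t\|\xi\|_2^2/2)$ which is homogeneous of degree $j$ in $\xi$, and let $h_{-1}=0$. The generating function shows that $(\partial_t+\frac12\Delta_z)h_j=0$, $\nabla_zh_j=\xi h_{j-1}$, and, for fixed $\xi$ and $\xi'$,
$$E\,h_j(\xi;1,Z)h_l(\xi';1,Z)=1\{j=l\}\,\langle\xi,\xi'\rangle^j/j!.\tag{18}$$
Define
$$U(t,z)=E_X\Big[A\sum_{j=0}^Dh_j(\xi;t,z)\Big],\qquad F(z)=E_X\Big[(1-\langle u,z\rangle)\sum_{j=0}^Dh_j(\xi;1,z)\Big].$$
We derive two incompatible bounds for $E[F(Z)1_K(Z)]$.

**A bound from below.** For $z\in K$, (16) gives $F(z)={\rm tr}(U(1,z)B_z)\ge-2\rho(U(1,z))$.

In Lemma 8, the $(w,w')$ block of $G(0,0)$ is $E_X[A\,\xi_w\xi_{w'}]$ if $|w|+|w'|\le D$, and it is zero otherwise. Keep the blocks with $|w|,|w'|\le D/2$ and replace the others by zero. The result is positive semidefinite, because it is an average of tensor products of positive semidefinite matrices.

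Each nonzero block which was removed has $D/2<|w|+|w'|\le D$. A word of length $j$ can be split in $j+1\le2^j$ ways. By (17),
$$\rho(G(0,0))^2\le\sum_{D/2<j\le D}2^jE\big[{\rm tr}(AA')\langle\xi,\xi'\rangle^j\big]\le4Q^2(2\sigma)^{D/2}\frac{2\sigma}{1-2\sigma}\le2^{-10}.$$
Lemma 8 gives $E\rho(U(1,Z))\le e/32<1/8$. Therefore
$$E[F(Z)1_K(Z)]>-1/4.\tag{19}$$

**A bound from above.** Write $h_j=h_j(\xi;1,z)$, and let $\dot h_j$ be its derivative in $\xi$ in the direction $u$. Differentiating the generating function gives
$$\langle u,z\rangle h_j=\dot h_{j+1}+\langle u,\xi\rangle h_{j-1}.$$
Since $\langle u,\xi\rangle=2$, we obtain $F(z)=-1-\langle E_Xu,z\rangle+F_1(z)$, where
$$F_1=E_Xh_D-\sum_{j=1}^{D-1}E_Xh_j-\sum_{j=1}^DE_X\dot h_{j+1}.$$

By (17) and (18), $E(E_Xh_j)^2\le\sigma^j$ for $1\le j\le D$. Let Sym denote the orthogonal projection on symmetric tensors. Differentiating (18) in both arguments, and using (6) and (17), we get
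$$E(E_X\dot h_{j+1})^2=\frac{j+1}{j!}\big\|{\rm Sym}\,E_X[u\otimes\xi^{\otimes j}]\big\|^2\le2E\big[\langle u,u'\rangle\langle\xi,\xi'\rangle^j\big]\le8\sigma^j.$$
Hence $E|F_1(Z)|\le4\sum_{j\ge1}\sigma^{j/2}\le1/16$.

The linear term of $F$ integrates to zero over the symmetric set $K$. Thus $E[F(Z)1_K(Z)]\le-1/2+1/16$, which contradicts (19). □

#### 3.4.3 Completion of the proof

Let $D$ be the largest even integer not exceeding $\delta n$, and put $X=P_HX_V$. By (12),
$$E\langle X,X'\rangle^D=\big\|P_H^{\otimes D}EX_V^{\otimes D}\big\|^2\le\big\|EX_V^{\otimes D}\big\|^2\le\tau^D,\qquad\tau=12N^{-\eta}.$$
For small $\epsilon$ we have $\tau\le2^{-18}$, $32\tau\le N^{-\eta/2}$ and $D\ge2\eta n$. Hence
$$(32\tau)^{-D/4}\ge\exp\Big\{\frac{\eta^2\log^2N}{4\log q}\Big\}\ge\exp\{c_\delta\log^2(1/\epsilon)\}.$$

If $K$ has at most this size, Proposition 7 gives a code $V$ with $P_H(\epsilon X_V)\in\epsilon K$. By (13) and (14), $\omega_K(\epsilon)\ge c\epsilon^{\kappa_{\rm code}+3\delta/4}$. By (1) and Theorem 1, also $\omega_K(\epsilon)\ge c\epsilon^\kappa$. These two bounds prove the first assertion.

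For the second assertion, let $f$ attain the supremum defining $\omega_K(\epsilon)$. With probability at least $1/2$ we have $Y_H=P_Hf+\epsilon Z\in2\epsilon K$. On this event $T=0$, and the loss equals $\omega_K(\epsilon)$. □

### 3.5 Proof of Theorem 4

Choose $\epsilon$ so that equality holds in (13). Give the simulated observation the coefficient $\epsilon y_v$ on $\phi_v$, and independent $N(0,\epsilon^2)$ coefficients on the rest of the real trigonometric basis. This is the white noise model with $f=0$ under $P_0$, and with $f=\epsilon X_V\in\mathcal F$ under $P_1$.

Put $t=\epsilon^{\kappa_{\rm code}+7\delta/8}$. By Markov's inequality, $\|T-f\|_r\le t$ with probability tending to one. By (14), $\|\epsilon X_V\|_r>2t$ for large $n$. The test which rejects when $\|T\|_r>t$ therefore proves (i).

By (18) and (12), the Hermite component of degree $j\le\delta n$ of $dP_1/dP_0$ has squared norm $E\langle X_V,X_{V'}\rangle^j/j!\le12N^{-\eta j}/j!$. The sum over $1\le j\le\delta n$ is at most $25N^{-\eta}$. The Cauchy–Schwarz inequality gives (ii). This is the usual low degree calculation, see Kunisky, Wein and Bandeira (2019). □

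## 4 Discussion

Optimal recovery attains the minimax exponent on every $L_p$ Sobolev class, for every loss $L_r$ with $2\le r<\infty$. In the zone (2) it can do so only with a noise set of superpolynomial size. Among noise sets of polynomial size, bounds on the Fourier coefficients and on the values of the dyadic blocks already give the best exponent. Neither a richer dictionary nor a semidefinite constraint improves it.

Theorem 3 concerns the modulus of continuity and the estimators described in its second assertion. It is not a lower bound for all polynomial time estimators. For these we have only Theorem 4, and we do not know how to derive the conjecture of Remark 3 from a standard hardness assumption.

Two quantitative questions also remain. For $r\ge2+4b$ the bounds of Theorem 1 differ by a power of the logarithm. And we do not know whether noise sets of quasi-polynomial size can attain the minimax exponent. A positive answer seems to require a structure theorem, with sharp exponents, for sets of integers with large additive energy.

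## References

Barak, B., Hopkins, S., Kelner, J., Kothari, P. K., Moitra, A. and Potechin, A. (2019), 'A nearly tight sum-of-squares lower bound for the planted clique problem', *SIAM J. Comput.* **48**, 687–735.

Barron, A. (1993), 'Universal approximation bounds for superpositions of a sigmoidal function', *IEEE Trans. Inform. Theory* **39**, 930–945.

Barron, A. (1994), 'Approximation and estimation bounds for artificial neural networks', *Machine Learning* **14**, 115–133.

Berthet, Q. and Rigollet, P. (2013), 'Complexity theoretic lower bounds for sparse principal component detection', *Proc. COLT*.

Bhatia, R. (1997), *Matrix Analysis*, Springer, New York.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019), 'An improved lower bound for sparse reconstruction from subsampled Hadamard matrices', *Proc. FOCS*.

Chandrasekaran, V. and Jordan, M. I. (2013), 'Computational and statistical tradeoffs via convex relaxation', *Proc. Natl. Acad. Sci. USA* **110**, E1181–E1190.

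DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025), 'Optimal recovery meets minimax estimation', arXiv:2502.17671.

Donoho, D. L. (1994), 'Statistical estimation and optimal recovery', *Ann. Statist.* **22**, 238–270.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995), 'Wavelet shrinkage: asymptopia?', *J. Roy. Statist. Soc. B* **57**, 301–369.

Donoho, D. L. and Liu, R. C. (1991), 'Geometrizing rates of convergence III', *Ann. Statist.* **19**, 668–701.

Donoho, D. L. and Stark, P. B. (1989), 'Uncertainty principles and signal recovery', *SIAM J. Appl. Math.* **49**, 906–931.

Dumer, I. (2004), 'Recursive decoding and its performance for low-rate Reed–Muller codes', *IEEE Trans. Inform. Theory* **50**, 811–823.

Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013), 'Lifts of convex sets and cone factorizations', *Math. Oper. Res.* **38**, 248–264.

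Grasmair, M., Li, H. and Munk, A. (2018), 'Variational multiscale nonparametric regression: smooth functions', *Ann. Inst. H. Poincaré Probab. Statist.* **54**, 1058–1097.

Hopkins, S. B., Kothari, P. K., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017), 'The power of sum-of-squares for detecting hidden structures', arXiv:1710.05017.

Juditsky, A. and Nemirovski, A. (2020), 'On polyhedral estimation of signals via indirect observations', *Electron. J. Stat.* **14**, 458–502.

Klemelä, J. (preprint), 'Optimal recovery and statistical estimation in $L_p$ Sobolev classes', Universität Heidelberg.

Kothari, P. K. and Lin, A. D. (2026), 'Exponential lower bounds on semidefinite programming relaxations for CSPs', arXiv:2612.02300.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019), 'Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio', arXiv:1907.11636.

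Lee, J. R., Raghavendra, P. and Steurer, D. (2015), 'Lower bounds on the size of semidefinite programming relaxations', *Proc. STOC*.

Ma, S. and Yang, Y. (2026), 'Minimax rates for learning spectral Barron functions by deep ReLU neural networks', arXiv:2609.39020.

Ma, Z. and Wu, Y. (2015), 'Computational barriers in minimax submatrix detection', *Ann. Statist.* **43**, 1089–1116.

Micchelli, C. A. and Rivlin, T. J. (1977), 'A survey of optimal recovery', in *Optimal Estimation in Approximation Theory*, Plenum, New York, pp. 1–54.

Nemirovski, A. (1985), 'Nonparametric estimation of smooth regression functions', *Soviet J. Comput. Systems Sci.* **23**, 1–11.

Neykov, M. (2025), 'Polynomial-time near-optimal estimation over certain type-2 convex bodies', arXiv:2512.22714.

OpenAI (2026), 'Exponential PSD rank of positively shifted matching matrices', preprint, github.com/openai/math.

Pisier, G. (1981), 'Remarques sur un résultat non publié de B. Maurey', *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

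Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998), 'Boosting the margin: a new explanation for the effectiveness of voting methods', *Ann. Statist.* **26**, 1651–1686.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

Yang, Y. and Barron, A. (1999), 'Information-theoretic determination of minimax rates of convergence', *Ann. Statist.* **27**, 1564–1599.
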